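# The Isotropy Cost of a Log-Concave Distribution Is Less Than One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can anisotropic dilation add to a regularizer that is already optimal? Newman and Leong measure this gain in KL divergence by the **isotropy cost** of the data distribution, and show that it is often strictly positive. We prove that it is less than $1/2$ for every log-concave distribution with the origin interior to its support, in every dimension, and that $1/2$ is the best possible constant. The proof rests on a quantitative form of Ball's convexity theorem: the optimal log-profile is $1$-Lipschitz in the metric given by the curvature of the optimal star body. For convex measures on $\mathbb R^d$ with tail index $\nu$, we show that the largest cost is asymptotically $\frac12(1+d/\nu)$. We also determine the cost of every log-concave distribution up to an error $O(d^{-1/2})$. For i.i.d. coordinates, it converges to half the difference between the varentropy and the inverse Fisher information for scale.

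## 1 Introduction

A regularizer can be judged by how well its Gibbs density fits the data. Leong, O'Reilly, Soh and Chandrasekaran [2] identified the star body $K$ whose density $p_K\propto e^{-\|\cdot\|_K}$ is closest to a given distribution $P$. Newman and Leong [1] enlarged this model by pushing $p_K$ forward under an *anisotropic dilation* $\mathcal T_g(x)=g(x/\|x\|_2)x$, where $g$ is a positive continuous profile on the sphere. The resulting improvement is the isotropy cost
$$\Delta(P):=\inf_{K}D_{\rm KL}(P\,\|\,p_K)-\inf_{K,g}D_{\rm KL}\big(P\,\|\,(\mathcal T_g)_\#p_K\big),$$
written $\Delta_{\rm dist}(P)$ in [1]. They express it as $d+1$ times a Jensen gap, prove that it is positive for non-centered Gaussians and for most centered Gaussian mixtures, and bound it from below.

Without a shape constraint the cost is unbounded, as one sees by taking $P=(\mathcal T_g)_\#p_K$ with a strongly varying $g$. The factor $d+1$ also suggests that it may grow with the dimension for ordinary data. This leads to three questions:

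1. How large can $\Delta(P)$ be when $P$ is log-concave?
2. Which feature of a high-dimensional distribution does it measure?
3. How much do heavy tails or mixing increase it?

### 1.1 Our Contributions

**Curvature Controls the Optimal Profile.** For general data, the optimal body $K^*$ and the optimal profile $g^*$ can be prescribed independently. In Section 3, we show that log-concavity ties them together. For smooth log-concave data,
$$\big(\partial_\xi\log g^*(x)\big)^2\le\frac{\partial_\xi^2\|x\|_{K^*}}{\|x\|_{K^*}}\qquad\text{for all }x\ne0,\ \xi\in\mathbb R^d.$$
It follows that $\log g^*$ has variance at most $1/(d-1)$ under the data distribution.

**Sharp Bounds on the Isotropy Cost.** Our main result, Theorem 8 in Section 4, states that in every dimension
$$\frac12-\frac1{d+1}\ \le\ \sup_{P\text{ log-concave}}\Delta(P)\ \le\ \frac12-\frac1{200d}.$$
No symmetry, centering or smoothness is assumed. For convex measures with tail index $\nu>2$, the supremum is $\frac12(1+d/\nu)(1+O(1/d+1/\nu))$.

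**The Isotropy Cost in High Dimensions.** In Section 5, we prove that uniformly over log-concave $X=RU\sim P$ with density $p$,
$$\Delta(P)=\frac12\left[\frac{\operatorname{Var}(\log p(X))}{d}-d\,\mathbb E\operatorname{Var}(\log R\mid U)\right]+O(d^{-1/2}).$$
We evaluate this for product distributions and also bound the cost of mixtures.

### 1.2 Related Work

**Ball's Bodies.** Up to scale, the optimal bodies of [1] and [2] are Ball's bodies of orders $d$ and $d+1$. These are convex for log-concave densities [3], and Bobkov [4] extended this to convex measures. The classical inclusions between Ball's bodies [6, Section 2.5] give $\Delta(P)=O(d)$ for centered log-concave $P$, and we know of no better earlier bound. Relative entropies between other pairs of cone measures are studied in [7].

The closest work to our Section 3 is Langharst's recent proof and extension of Ball's theorem [5]. We borrow his idea of applying Prékopa's theorem to integrals over translated rays. He obtains convexity by evaluating the resulting Hessian inequality in a direction where its gradient term vanishes. We keep that term and identify it as the gradient of the next radial moment, which turns convexity into a bound on the profile.

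**Spectral Inequalities.** We use Hilbert's infinitesimal form of the Brunn–Minkowski inequality, a Poincaré inequality for the centro-affine metric; see Milman [8]. The test functions in Lemma 5 come from Bobkov and Ledoux [9].

**Concentration of Information.** The sharp varentropy bound for log-concave densities is due to Nguyen and to Wang. Fradelizi, Madiman and Wang [10] gave a proof by perspective functions, which we adapt in Lemma 9, and [11] treats convex measures. Our extremal examples are thin slabs built over the exponential and Pareto extremizers of those papers.

## 2 Preliminaries

**Radial Moments and the Isotropy Cost.** Let $X\sim P$ have density $p$. Write $R=\|X\|_2$ and $U=X/R$, and let $\sigma$ be surface measure on $\mathbb S^{d-1}$. For $k>0$ and $x\neq0$, define
$$M_k(x):=\int_0^\infty r^{k-1}p(rx)\,dr,\qquad \phi_k:=M_k^{-1/k},\qquad Z_k:=\log M_{k+1}-\frac{k+1}{k}\log M_k .$$
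These are homogeneous of degrees $-k$, $1$ and $0$. The *cone measure* of a gauge $\phi$ is the probability measure proportional to $\phi^{-d}\sigma$, and $\mu_k$ denotes that of $\phi_k$. In particular, $U\sim\mu_d$. Throughout,
$$\tau:=\frac d{d+1},\qquad \Phi(s):=e^s-1-s\ge0 .$$

By [1, Sections 4.1–4.2], the optimal pair has $\rho_{K^*}=(dM_d)^{1/d}$ and $g^*=m_P/(d\rho_{K^*})$, where $m_P=M_{d+1}/M_d$ is the conditional mean radius. Hence $\|\cdot\|_{K^*}$ is a multiple of $\phi_d$, and $\log g^*-Z_d$ is constant. In terms of the diagnostic ratio $\alpha_P=M_{d+1}^\tau/M_d=e^{\tau Z_d}$, the same sections give
$$\frac{\Delta(P)}{d+1}=D_{\rm KL}(\mu_d\|\mu_{d+1})=\log\mathbb E\,\alpha_P(U)-\mathbb E\log\alpha_P(U).\tag{1}$$

**Convex Measures.** We treat light and heavy tails together.

**Definition 1 (Convex Measures with Tail Index $\nu$).** The class $\mathcal P_\infty$ consists of the distributions with density $e^{-V}$. For $2<\nu<\infty$, the class $\mathcal P_\nu$ consists of those with density $V^{-(d+\nu)}$, where $V>0$. In both cases $V:\mathbb R^d\to(-\infty,\infty]$ is convex, lower semicontinuous and finite near the origin. We call $P$ *regular* if $V$ is finite and smooth, with bounded gradient and Hessian.

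For such densities, finiteness of $V$ near the origin is equivalent to the polar regularity assumed in [1]. The class $\mathcal P_\nu$ contains every Student distribution with $\nu$ degrees of freedom. The following lemma is proved in the Appendix.

**Lemma 2 (Regularization).** *For $P\in\mathcal P_\nu$ there are regular $P_j\in\mathcal P_\nu$ whose functions $\log M_d$ and $\log M_{d+1}$ converge to those of $P$, pointwise and boundedly on the sphere. In particular, $\Delta(P_j)\to\Delta(P)$. If $\nu=\infty$, then $\operatorname{Var}(\log p(X))$ and $\mathbb E\operatorname{Var}(\log R\mid U)$ converge as well.*

**Classical Inequalities.** We use four known facts.

- **(F1)** Marginals of log-concave functions are log-concave. If $F(r,y)>0$ is convex on a convex subset of $\mathbb R\times\mathbb R^d$ and $s>1$, then $y\mapsto(\int F(r,y)^{-s}dr)^{-1/(s-1)}$ is convex (Prékopa, Borell, Brascamp–Lieb; see [13]).
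- **(F2)** If $Y$ has density proportional to $e^{-W}$ with $\nabla^2W\succ0$, then $\operatorname{Var}F(Y)\le\mathbb E\langle(\nabla^2W)^{-1}\nabla F,\nabla F\rangle(Y)$ [13].
- **(F3)** If $p$ is a log-concave density on $\mathbb R^d$, then $\operatorname{Var}(\log p(X))\le d$ [10, Theorem 2.3].
- **(F4)** If $P\in\mathcal P_\infty$, then $k\mapsto M_k(x)/\Gamma(k)$ is log-concave on $(0,\infty)$ [14]. It tends to $p(0)$ as $k\downarrow0$.

## 3 Curvature Controls the Optimal Profile

### 3.1 A Quantitative Form of Ball's Theorem

Put $\theta=1$ if $\nu=\infty$, and $\theta=(\nu-1)/(\nu-2)$ otherwise. Define
$$w_k:=k+1-\frac k\theta\cdot\frac{M_kM_{k+2}}{M_{k+1}^2}.$$
By Cauchy–Schwarz, $w_k\le k+1-k/\theta$. In the log-concave case this reads $w_k\le1$.

**Theorem 3 (Curvature Inequality).** *Let $P\in\mathcal P_\nu$ be regular. Let $k=d$, or let $\nu=\infty$ and $k>0$. Then $\phi_k$ is convex, $w_k\ge0$, and for all $x\ne0$ and $\xi\in\mathbb R^d$,*
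$$\big(\partial_\xi Z_k(x)\big)^2\le w_k(x)\,\frac{\partial_\xi^2\phi_k(x)}{\phi_k(x)}.\tag{2}$$

*Proof.* Fix $x$ and set $N(y):=\int_0^\infty r^{k+1}p(rx+y)\,dr$. Regularity lets us differentiate under the integral, so for every $\eta\in\mathbb R^d$,
$$N(0)=M_{k+2}(x),\qquad\partial_\eta N(0)=\partial_\eta M_{k+1}(x),\qquad\partial_\eta^2N(0)=\partial_\eta^2M_k(x).\tag{3}$$
If $\nu=\infty$, then $N$ is log-concave by (F1). If $\nu<\infty$, the integrand equals $F^{-(\nu-1)}$ with
$$F(r,y)=r\big(V(rx+y)/r\big)^{(d+\nu)/(\nu-1)}.$$
This $F$ is convex, because the perspective of an increasing convex power is jointly convex and increasing in $V$. Thus $N^{-1/(\nu-2)}$ is convex by (F1). In both cases $N\partial_\eta^2N\le\theta(\partial_\eta N)^2$, and (3) gives
$$\frac{\partial_\eta^2M_k}{M_k}\le\Theta\left(\frac{\partial_\eta M_{k+1}}{M_{k+1}}\right)^2,\qquad\Theta:=\frac{\theta M_{k+1}^2}{M_kM_{k+2}}.\tag{4}$$

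By homogeneity, $z:=\partial_\xi Z_k$ and $\kappa:=\partial_\xi^2\phi_k/\phi_k$ do not change when a multiple of $x$ is added to $\xi$. We may therefore assume $\partial_\xi M_k=0$. Then
$$z=\frac{\partial_\xi M_{k+1}}{M_{k+1}},\qquad\kappa=-\frac{\partial_\xi^2M_k}{kM_k}.$$
Apply (4) to $\eta=\xi+tx$. Euler's identities give
$$\Theta\big(z-(k+1)t\big)^2-k(k+1)t^2+k\kappa\ge0\qquad\text{for all }t\in\mathbb R.$$
The choice $t=z/(k+1)$ shows $\kappa\ge0$, so $\phi_k$ is convex. The leading coefficient of this polynomial is $(k+1)\Theta w_k$, so $w_k\ge0$. Its discriminant is nonpositive, so $(k+1)\Theta z^2\le w_k(\Theta z^2+k\kappa)$. Since $\Theta(k+1-w_k)=k$, this is $z^2\le w_k\kappa$. ∎

For $k=d$ and $\nu=\infty$, this gives the inequality stated in the introduction. The optimal profile can vary only in directions in which $K^*$ is curved.

### 3.2 From Curvature to Concentration

The quadratic form $\partial^2_\xi\phi/\phi$ is the centro-affine metric of the body $\{\phi\le1\}$. Every convex body has the same spectral gap in this metric [8, (1.14)]. The Appendix derives the form that we need.

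**Lemma 4 (Hilbert's Inequality).** *Let $\phi$ be convex, $1$-homogeneous, and positive and $C^2$ away from the origin, with cone measure $\mu$. Let $F\in C^1$ and $w\in C^0$ be $0$-homogeneous on $\mathbb R^d\setminus\{0\}$, with $w\ge0$. If $(\partial_\xi F)^2\le w\,\partial_\xi^2\phi/\phi$ for all $\xi$, then*
$$(d-1)\operatorname{Var}_\mu F\le\mathbb E_\mu w.$$

Formula (1) involves an exponential moment, so we also need variances under exponential tilts. For a bounded random variable $T$, write $\mathbb E_\lambda F:=\mathbb E[Fe^{\lambda T}]/\mathbb Ee^{\lambda T}$, and let $\operatorname{Var}_\lambda$ be the corresponding variance.

**Lemma 5 (Tilted Variances).** *Let $T$ be bounded, let $v$ be a random variable with values in $[0,1]$, and let $n>0$. Suppose that*
$$n\operatorname{Var}\chi(T)\le\mathbb E[(1-v)\chi'(T)^2]\qquad\text{for all }\chi\in C^1(\mathbb R).$$
*If $A:=n-\lambda^2/4>0$ and $c:=\mathbb E_{\lambda/2}T$, then*
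$$\operatorname{Var}_\lambda T\le\frac n{A^2}-\frac1A\,\mathbb E_\lambda\Big[v\big(1+\tfrac\lambda2(T-c)\big)^2\Big].$$

*Proof.* Take $\chi(t)=(t-c)e^{\lambda t/2}$, so that $\mathbb E\chi(T)=0$. Let $\delta=\mathbb E_\lambda T-c$, and let $\mathcal L$ be the expectation in the conclusion. Dividing the hypothesis by $\mathbb Ee^{\lambda T}$ and expanding gives
$$A(\operatorname{Var}_\lambda T+\delta^2)\le1+\lambda\delta-\mathcal L.$$
Finally, $1+\lambda\delta-A\delta^2\le1+\lambda^2/(4A)=n/A$. ∎

Let $\Psi(t):=2t\operatorname{artanh}t$, which satisfies $\Psi''(t)=4(1-t^2)^{-2}$. Put $L^2:=1+d/(\nu-1)$, so that $L=1$ for log-concave data.

**Corollary 6 (Concentration of the Optimal Profile).** *Let $d\ge2$ and $P\in\mathcal P_\nu$, and set $\widetilde Z:=\log g^*(U)-\mathbb E\log g^*(U)$. Then $\mathbb E\widetilde Z^2\le L^2/(d-1)$, and*
$$\log\mathbb Ee^{\lambda\widetilde Z}\le\Psi\Big(\frac{\lambda L}{2\sqrt{d-1}}\Big)\qquad\text{whenever }|\lambda|L<2\sqrt{d-1}.$$

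*Proof.* By Lemma 2 we may assume that $P$ is regular. We have $w_d\le d+1-d/\theta=L^2$. Theorem 3 and Lemma 4, applied to $F=\chi(Z_d)$, give the hypothesis of Lemma 5 with $T=Z_d(U)$, $v=0$ and $n=(d-1)/L^2$. The choice $\chi(t)=t$ gives the variance bound. Integrating the conclusion of Lemma 5 twice in $\lambda$ gives the second bound. ∎

## 4 Sharp Bounds on the Isotropy Cost

### 4.1 The Effect of Heavy Tails

Corollary 6 already determines the largest cost to first order, for every tail index.

**Theorem 7 (Largest Cost of a Convex Measure).** *For $d\ge2$ and $2<\nu\le\infty$,*
$$\frac{d-1}{2(d+1)}\Big(1+\frac{d-1}\nu\Big)\le\sup_{P\in\mathcal P_\nu}\Delta(P)\le\frac{d^2}{2(d^2-1)}\Big(1+\frac d{\nu-1}\Big)\Big(1+\frac1{4d}+\frac1{4(\nu-1)}\Big).$$

*Proof.* By (1) and Corollary 6 with $\lambda=\tau$, we have $\Delta(P)\le(d+1)\Psi(t)$, where
$$t^2=\frac{\tau^2L^2}{4(d-1)}\le\frac{L^2}{4d}=\frac1{4d}+\frac1{4(\nu-1)}\le\frac38 .$$
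In this range $\Psi(t)\le2t^2(1+t^2)$, which gives the upper bound.

For the lower bound, let $\varphi(s)=e^{-s}$ if $\nu=\infty$, and $\varphi(s)=(1+s)^{-(d+\nu)}$ otherwise. For $0<\varepsilon\le1$, define $P_\varepsilon\in\mathcal P_\nu$ by the density
$$p_\varepsilon(y,x_d)=\frac C\varepsilon\,\varphi\Big(\|y\|_1+\frac{|x_d-1|}\varepsilon\Big),\qquad y\in\mathbb R^{d-1}.$$
The constant $C$ does not depend on $\varepsilon$. For $k\in\{d,d+1\}$, substitute $r=1+\varepsilon s$ in $M_k(y,1)$. Dominated convergence, with majorant $C(1+|s|)^d\varphi(|s|)$, gives
$$M_k(y,1)\longrightarrow f(y):=C\int_{\mathbb R}\varphi(\|y\|_1+|s|)\,ds\qquad\text{as }\varepsilon\downarrow0.$$
Hence $\alpha_{P_\varepsilon}(y,1)\to f(y)^{\tau-1}$. Here $f$ is the probability density proportional to $e^{-\|y\|_1}$ or to $(1+\|y\|_1)^{-B}$, where $B=d+\nu-1$.

Under central projection onto $\{x_d=1\}$, the part of $\mu_d$ on the upper hemisphere has density $M_d(y,1)$. With $c_\varepsilon=\log\mathbb E\,\alpha_{P_\varepsilon}(U)$, formula (1) therefore gives
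$$\frac{\Delta(P_\varepsilon)}{d+1}=\mathbb E\,\Phi\big(\log\alpha_{P_\varepsilon}(U)-c_\varepsilon\big)\ge\int M_d(y,1)\,\Phi\big(\log\alpha_{P_\varepsilon}(y,1)-c_\varepsilon\big)\,dy.$$
Pass to a sequence along which $c_\varepsilon$ converges in $[-\infty,\infty]$. Apply Fatou's lemma and then minimize over the value of the limit. With $G(s):=\log\int f^s$, this yields
$$\sup_\varepsilon\frac{\Delta(P_\varepsilon)}{d+1}\ge G(\tau)-G(1)-(\tau-1)G'(1).$$

The identity $\int_{\mathbb R^{d-1}}(1+\|y\|_1)^{-q}dy=2^{d-1}/\prod_{i=1}^{d-1}(q-i)$ for $q>d-1$ gives
$$G''(s)=\sum_{i=1}^{d-1}(s-i/B)^{-2}\qquad\text{on }[\tau,1].$$
The same formula holds for $\nu=\infty$, with $i/B=0$. Since $G''$ is decreasing, $\sup_\varepsilon\Delta(P_\varepsilon)\ge G''(1)/(2(d+1))$. Finally,
$$G''(1)\ge\int_0^{d-1}(1-x/B)^{-2}dx=(d-1)\Big(1+\frac{d-1}\nu\Big).\qquad∎$$

Thus a convex measure can have a cost proportional to $d$ only if its tail index stays bounded.

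### 4.2 The Optimal Constant for Log-Concave Distributions

For $\nu=\infty$, the upper bound in Theorem 7 exceeds $1/2$. To remove the excess, we apply the curvature inequality one order lower, at $k=d-1$. This creates an error term driven by the conditional variance of the radius. The same variance makes $w_{d-1}$ smaller than $1$, and this saving offsets most of the error.

**Theorem 8 (Half-Nat Bound).** *For every $d\ge1$,*
$$\frac12-\frac1{d+1}\le\sup_{P\in\mathcal P_\infty}\Delta(P)\le\frac12-\frac1{200d}.$$
*In particular, $\Delta(P)<1/2$ for all $P\in\mathcal P_\infty$, and no smaller constant works in all dimensions.*

*Proof.* The case $d=1$ is treated in the Appendix, so let $d\ge2$. The lower bound is contained in Theorem 7. For the upper bound, we may assume by Lemma 2 that $P$ is regular. Set
$$n=d-1,\qquad a=\frac{d-1}{d+1},\qquad b=\frac\tau n,\qquad\beta=\log(1+b),\qquad v=1-w_n\in[0,1].$$
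Unless indicated otherwise, expectations are taken under $\mu_d$.

**Step 1: Lowering the order.** By the definition of $w_n$, we have $M_{d-1}M_{d+1}/M_d^2=1+v/n$. Therefore
$$\log\alpha_P=aZ_n+\tau\log(1+v/n).$$
Let $T$ be $Z_n$ plus the constant for which $S:=aT$ satisfies $\mathbb Ee^S=1$. Put $J:=-\mathbb ES=\mathbb E\Phi(S)$.

By Bernoulli's inequality, $(1+v/n)^\tau=1+bv'$ for a function $v'$ with $0\le v'\le v$. With $\pi:=\mathbb E[e^Sv']\in[0,1]$, formula (1) becomes
$$\frac{\Delta(P)}{d+1}=J+\log(1+b\pi)-\mathbb E\log(1+bv').$$
Concavity gives $\log(1+bv')\ge\beta v'$. Hoeffding's lemma for a Bernoulli variable gives $\log(1+b\pi)=\log(1-\pi+\pi e^\beta)\le\beta\pi+\beta^2/8$. Hence
$$\frac{\Delta(P)}{d+1}\le J+\frac{\beta^2}8+\beta\,\mathbb E\big[v(e^S-1)\mathbf 1_{S\ge0}\big].\tag{5}$$

**Step 2: Bounding $J$, with a saving.** By Theorem 3 and Lemma 4, the hypothesis of Lemma 5 holds for $T$, $v$ and $n$ under the base measure $\mu_n$. Since $M_n^{d/n}e^{Z_n}=M_d$, the tilt of $\mu_n$ with $\lambda=1$ is $\mu_d$. Taylor's formula for $s\mapsto\log\mathbb Ee^{sT}$ then gives
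$$J=\int_0^a(a-s)\operatorname{Var}_{1+s}T\,ds.$$
Let $\lambda=1+s$ with $0\le s\le a$. The terms of Lemma 5 satisfy three bounds.

- We have $0<A\le n-1/4$.
- We have $c=\mathbb E_{\lambda/2}T\le\mathbb E_1T\le0$, since tilted means increase with the tilt and $\lambda/2\le1$.
- We have $\mathbb E_\lambda F\ge\mathbb E[Fe^{sT}]$ for $F\ge0$, since $\mathbb Ee^{sT}\le(\mathbb Ee^{aT})^{s/a}=1$.

Consequently,
$$\operatorname{Var}_{1+s}T\le\frac n{\big(n-(1+s)^2/4\big)^2}-\frac1{n-1/4}\,\mathbb E\Big[v\,e^{sT}\big(1+\tfrac{1+s}2T\big)^2\mathbf 1_{T\ge0}\Big].$$
To integrate in $s$, observe that
$$e^{sT}\big(1+\tfrac{1+s}2T\big)^2=\frac{\partial^2}{\partial s^2}\Big[\frac{(1+s)^2}4e^{sT}\Big]+\frac12e^{sT}.$$
Using $(1+a)/2=\tau$, and $e^{sT}\ge1+sT$ in the last term, we obtain
$$\int_0^a(a-s)\,e^{sT}\big(1+\tfrac{1+s}2T\big)^2ds\ \ge\ \ell(S):=\tau^2(e^S-1)-\frac S4+\frac{a^2}2+\frac{a^2S}{12}.$$
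It follows that
$$\frac{\mathbb E[v\,\ell(S)\mathbf 1_{S\ge0}]}{n-1/4}\le\bar J-J,\qquad\text{where }\ \bar J:=\int_0^a\frac{n(a-s)}{\big(n-(1+s)^2/4\big)^2}\,ds.\tag{6}$$

**Step 3: Absorbing the error.** Let $\gamma=1/8$ if $d=2$, and $\gamma=1/(2d)$ if $d\ge3$. Lemma 13 in the Appendix verifies two elementary inequalities:
$$\beta(e^s-1)\le\gamma\Phi(s)+\frac{1+\gamma}{n-1/4}\,\ell(s)\qquad\text{for }s\ge0,\tag{7}$$
$$(d+1)\Big[(1+\gamma)\bar J+\frac{\beta^2}8\Big]\le\frac12-\frac1{200d}.\tag{8}$$
By (6), (7) and $v\le1$, the last term of (5) is at most $\gamma J+(1+\gamma)(\bar J-J)$. The terms in $J$ cancel, leaving
$$\frac{\Delta(P)}{d+1}\le(1+\gamma)\bar J+\frac{\beta^2}{8}.$$
Now (8) completes the proof. ∎

By (1), the theorem says that the cone measures of Ball's bodies of orders $d$ and $d+1$ have relative entropy less than $1/(2(d+1))$. The measure $\mu_{d+1}$ is the directional law of the optimal Gibbs density of [2]. By Pinsker's inequality, that density therefore reproduces the directional law of log-concave data to within $1/(2\sqrt{d+1})$ in total variation.

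## 5 The Isotropy Cost in High Dimensions

### 5.1 An Asymptotic Formula

We now identify what the cost measures. The idea is to split $-\log p(X)$ into a directional part, a radial part and a remainder of bounded variance. Controlling the remainder requires a second curvature inequality. Let $\pi_k(r):=r^kp(rx)/M_k(x)$, a probability density with respect to $dr/r$, and define the $0$-homogeneous entropy
$$H_k(x):=-\int_0^\infty\pi_k\log\pi_k\,\frac{dr}r .$$

**Lemma 9 (Fluctuations of the Radial Entropy).** *Let $d\ge2$ and let $P\in\mathcal P_\infty$ be regular. Then*
$$(\partial_\xi H_{d+1})^2\le(d+1)\,\frac{\partial_\xi^2\phi_d}{\phi_d}\qquad\text{for all }\xi.$$
*Consequently, $\operatorname{Var}H_{d+1}(U)\le3$.*

*Proof.* Fix $x$. Adding a multiple of $x$ to $\xi$, we may assume $\partial_\xi M_{d+1}(x)=0$. Put
$$W(r)=V(rx)-(d+1)\log r,\qquad B(r)=\langle\nabla V(rx),\xi\rangle,$$
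and let $\mathrm E$ denote integration against the probability measure $e^{-W}dr/M_{d+2}$. Our assumption says that $\mathrm EB=0$. Differentiating the identity $H_{d+1}=\log M_{d+1}+M_{d+1}^{-1}\int We^{-W}dr/r$ gives
$$\partial_\xi H_{d+1}=-\frac{M_{d+2}}{M_{d+1}}\,\mathrm E[BW].$$

For $y\in\mathbb R$ and $q>0$, define
$$G(y,q):=-\log\int_0^\infty\exp\Big(-q\Big[V\Big(\frac{rx+y\xi}q\Big)-(d+1)\log\frac rq\Big]\Big)dr .$$
The perspective of a convex function is convex, so $G$ is convex by (F1). Substituting $r\mapsto qr$ and using (3), we find at $(y,q)=(0,1)$ that
$$G_{yq}=-\mathrm E[BW],\qquad G_{qq}=1-\mathrm E(W-\mathrm EW)^2\le1,$$
$$G_{yy}=-\frac{\partial_\xi^2M_d}{M_{d+2}}\le\frac{dM_d}{M_{d+2}}\cdot\frac{\partial_\xi^2\phi_d}{\phi_d}.$$
The first claim follows from $G_{yq}^2\le G_{yy}G_{qq}$ together with $dM_dM_{d+2}/M_{d+1}^2\le d+1$, which is the inequality $w_d\ge0$. Lemma 4 then bounds the variance by $(d+1)/(d-1)\le3$. ∎

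**Theorem 10 (Asymptotic Formula for the Isotropy Cost).** *There is a universal constant $C$ such that, for all $d\ge2$ and $P\in\mathcal P_\infty$,*
$$\left|\Delta(P)-\frac12\left[\frac{\operatorname{Var}(\log p(X))}d-d\,\mathbb E\operatorname{Var}(\log R\mid U)\right]\right|\le\frac C{\sqrt d}.$$

*Proof.* By Lemma 2 we may assume that $P$ is regular. All implied constants below are universal.

Corollary 6 gives $\mathbb E\exp(\sqrt{d-1}\,|\widetilde Z|)\le2\sqrt3$. Since $\tau\le\frac23\sqrt{d-1}$, it follows that $\mathbb E[|\widetilde Z|^3e^{\tau|\widetilde Z|}]=O(d^{-3/2})$. Expanding $\Delta(P)=(d+1)\log\mathbb Ee^{\tau\widetilde Z}$ and using $\mathbb E\widetilde Z^2\le1/(d-1)$, we obtain
$$\Delta(P)=\frac d2\,\mathbb E\widetilde Z^2+O(d^{-1/2}).\tag{9}$$

Let $\varrho:=R/m_P(U)$ and $\iota:=-\log\big(R^dp(X)/M_d(U)\big)$. The definitions give the exact identity
$$-\log p(X)=dZ_d(U)+d\log\varrho+\iota.\tag{10}$$
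With $\psi$ the digamma function, (F4) yields
$$\operatorname{Var}(\varrho\mid U)\le\frac1d,\qquad\operatorname{Var}(\log R\mid U)\le\psi'(d)\le1,$$
$$0\le-\mathbb E[\log\varrho\mid U]\le\log d-\psi(d)\le\frac1d.$$

We claim that $\operatorname{Var}\iota=O(1)$. The conditional density $p_{R|U}$ is log-concave, and $\iota=-\log p_{R|U}(R)-\log R$. Hence (F3) in dimension one gives $\operatorname{Var}(\iota\mid U)\le4$. Next, $\mathbb E[\iota\mid U]=H_d(U)$, and the relation $\pi_{d+1}=\varrho\,\pi_d$ gives
$$H_{d+1}(U)-H_d(U)=\operatorname{Cov}(\varrho,\iota\mid U)-\mathbb E[\varrho\log\varrho\mid U].$$
Since $0\le\mathbb E[\varrho\log\varrho\mid U]\le\operatorname{Var}(\varrho\mid U)$, this difference is at most $2/\sqrt d+1/d$ in absolute value. Lemma 9 now gives $\operatorname{Var}H_d(U)=O(1)$, which proves the claim.

Let $D:=\log R-\mathbb E[\log R\mid U]$. We have shown that $d\log\varrho-dD$ is bounded. By (10), the variables $-\log p(X)$ and $d(\widetilde Z+D)$ therefore differ by a variable of bounded variance. The first has variance at most $d$ by (F3), and $\widetilde Z$ and $D$ are uncorrelated. Hence
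$$d^2\big(\mathbb E\widetilde Z^2+\mathbb ED^2\big)=\operatorname{Var}(\log p(X))+O(\sqrt d).$$
Since $\mathbb ED^2=\mathbb E\operatorname{Var}(\log R\mid U)$, substitution into (9) completes the proof. ∎

Up to a vanishing error, the cost is thus half of the varentropy per dimension that remains after radial fluctuations are removed.

### 5.2 Examples

**Product Distributions.** Let $f$ be a log-concave density on $\mathbb R$ that is positive near $0$. Its Fisher information for scale is
$$I(f):=\int\Big(1+\frac{xf'(x)}{f(x)}\Big)^2f(x)\,dx$$
if $f$ is absolutely continuous, and $I(f):=\infty$ otherwise.

**Corollary 11 (Isotropy Cost of i.i.d. Coordinates).** *If $X_1\sim f$, then*
$$\lim_{d\to\infty}\Delta(f^{\otimes d})=\frac12\Big[\operatorname{Var}(\log f(X_1))-\frac1{I(f)}\Big].$$

*Proof.* We use a theorem of Port and Stone [12]. Suppose one observes $d$ independent copies of $(\vartheta+A,B)$, where the law of $(A,B)$ is known and $\mathbb E|A|^\delta<\infty$ for some $\delta>0$. Then $d$ times the variance of the Pitman estimator of $\vartheta\in\mathbb R$ converges to the inverse Fisher information, which is $0$ if the information is infinite.

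Take $(A,B)=(\log|X_1|,\operatorname{sign}X_1)$, for which the information is $I(f)$. The statistic $\log R$ is equivariant and $U$ is a maximal invariant. The Pitman estimator is therefore $\log R-\mathbb E_{\vartheta=0}[\log R\mid U]$, and its variance is $\mathbb E\operatorname{Var}(\log R\mid U)$. Since varentropy is additive over coordinates, Theorem 10 gives the result. ∎

Three cases illustrate the formula.

- **Non-centered Gaussians.** For $\mathcal N(m,1)$ the varentropy is $1/2$ and $I=m^2+2$, so the limit is $m^2/(4m^2+8)$. The cost is invariant under invertible linear maps, so this covers $\mathcal N(\mu,\Sigma)$ whenever $\mu^\top\Sigma^{-1}\mu=m^2d$. It quantifies the strict positivity proved in [1].
- **Centered exponentials.** For $f(x)=e^{-(x+1)}\mathbf 1_{x\ge-1}$ the varentropy is $1$ and $I=\infty$. The limit is the extremal value $1/2$.
- **Box-constrained Laplace priors.** For $f\propto e^{-|x|}\mathbf 1_{|x|\le B}$ the limit is $\frac12\operatorname{Var}|X_1|$, which tends to $1/2$ as $B\to\infty$. The constant $1/2$ is therefore optimal even among symmetric product distributions.

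**Mixtures.** Let $K_P$ be the star body with radial function $M_{d+1}^{1/(d+1)}$, as in [1].

**Corollary 12 (Isotropy Cost of Mixtures).** *Let $P=\sum_{j=1}^k\omega_jP_j$ be a mixture of distributions $P_j\in\mathcal P_\infty$, and let $v_j=\operatorname{vol}_d(K_{P_j})$. Then*
$$\Delta(P)<\frac12+\log k+(d+1)\log\frac{\max_jv_j}{\min_jv_j}.$$

*Proof.* Formula (1) can be written as
$$\Delta(P)=(d+1)\log\big(d\operatorname{vol}_d(K_P)\big)-\int F(M_d,M_{d+1})\,d\sigma,$$
where $F(x,y)=d\,x\log(y/x)-x\log x$ is concave. The moments $M_d$ and $M_{d+1}$ are linear in $P$, and subadditivity of $t\mapsto t^\tau$ gives $\operatorname{vol}_d(K_P)\le\sum_j\omega_j^\tau v_j$. Hence
$$\Delta(P)\le\sum_j\omega_j\Delta(P_j)+(d+1)\Big[\log\sum_j\omega_j^\tau v_j-\sum_j\omega_j\log v_j\Big].$$
Now apply Theorem 8 and the bound $\sum_j\omega_j^\tau\le k^{1/(d+1)}$. ∎

## 6 Conclusion

For log-concave data, anisotropic dilation improves the optimal star-body model by less than half a nat in total, and this constant is sharp. The reason is that any variation of the optimal profile forces curvature in the optimal body, which the Brunn–Minkowski inequality converts into concentration. Larger gains require leaving this setting, for example through heavy tails, through mixtures of many components or of components with different volumes, or through a fixed or restricted base regularizer as in the experiments of [1].

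Two questions remain open. Theorem 8 places the largest cost at $1/2-\Theta(1/d)$, but does not give its exact value in a fixed dimension. It would also be useful to know how the bound changes for the higher-order radial exponential families of [1].

## 7 Appendix

### 7.1 Additional Proofs

*Proof of Lemma 2.* Convexity and integrability give a constant $c>0$ such that $V\ge c\|x\|_2-1/c$ if $\nu=\infty$, and $V\ge c(1+\|x\|_2)$ if $\nu<\infty$. For $j\ge c$, the functions
$$V^{(j)}(x)=\inf_y\{V(y)+j\|x-y\|_2\}$$
are convex and $j$-Lipschitz. They obey the same lower bound and increase pointwise to $V$.

Let $V_j$ be the convolution of $V^{(j)}$ with a smooth even probability density supported in the ball of radius $j^{-2}$. Then $V_j$ is smooth and convex, has bounded gradient and Hessian, and satisfies $V^{(j)}\le V_j\le V^{(j)}+1/j$.

The corresponding normalized densities $p_j$ are regular and converge pointwise to $p$. They are bounded below by a fixed multiple of $p$. They are bounded above by a fixed multiple of $e^{-c\|x\|_2}$ if $\nu=\infty$, and of $(1+\|x\|_2)^{-(d+\nu)}$ otherwise. All the claims follow by dominated convergence, first along rays and then on the sphere. ∎

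*Proof of Lemma 4.* We use the known connection with (F2) for homogeneous potentials; see, for example, [15]. Replace $\phi$ by $\phi_\delta=\phi+\delta\|\cdot\|_2$ and $w$ by $w\phi_\delta/\phi$, and let $\delta\downarrow0$ at the end. We may then assume that the Hessian of $W=\phi^2/2$ lies between two positive multiples of the identity. By mollification, (F2) applies to this $W$ and to Lipschitz test functions.

Assume $\mathbb E_\mu F=0$, and let $Y$ have density proportional to $e^{-W}$. The direction of $Y$ has law $\mu$ and is independent of $\phi(Y)$, and $\mathbb E\phi(Y)^2=d$. By Cauchy–Schwarz,
$$\big(\partial_\xi(\phi F)\big)^2\le(F^2+w)\big((\partial_\xi\phi)^2+\phi\,\partial_\xi^2\phi\big)=(F^2+w)\,\partial_\xi^2W.$$
Applying (F2) to $\phi F$ gives $d\,\mathbb E_\mu F^2\le\mathbb E_\mu F^2+\mathbb E_\mu w$. ∎

**Lemma 13.** *Inequalities (7) and (8) hold for every $d\ge2$.*

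*Proof.* Since $\log(1+b)\le b/\sqrt{1+b}$ and $b=d/(d^2-1)\ge1/d$, we have
$$\beta\le b\sqrt{\frac d{d+1}}\le\frac{2d+1}{2d+2}\,b.\tag{11}$$

**Inequality (7) for $d\ge3$.** By (11), $\beta\le(1+\gamma)\tau^2/n$. For $s\ge0$ we also have $\ell(s)\ge0$ and $\Phi(s)\ge s^2/2$. The right side of (7) minus the left side is therefore at least
$$\frac\gamma2s^2+\frac{1+\gamma}n\Big(\frac{a^2}2-\frac s4\Big).$$
This quadratic is nonnegative when $16na^2\ge(1+\gamma)/\gamma=2d+1$. That holds because $a\ge1/2$ and $4(d-1)\ge2d+1$.

**Inequality (7) for $d=2$.** The right side equals
$$\frac18\Phi(s)+\frac23(e^s-1)-\frac{13}{36}s+\frac1{12}.$$
Since $\frac23-\beta=\frac23-\log\frac53>0.155$, the difference of the two sides is at least $0.14s^2-0.21s+\frac1{12}$. This is positive because its discriminant is negative.

**Inequality (8) for $d=2,3$.** Let $t_0=1/(2\sqrt n)$ and $t_1=\tau/\sqrt n$. Then $\bar J=\Psi(t_1)-\Psi(t_0)-(t_1-t_0)\Psi'(t_0)$, that is,
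$$\bar J=2t_1(\operatorname{artanh}t_1-\operatorname{artanh}t_0)-\frac{2t_0(t_1-t_0)}{1-t_0^2}.$$
For $d=2$, we get $\bar J=\frac23\log\frac53-\frac29<0.11833$ and $\beta<0.51083$. The left side of (8) is then below $0.4973<\frac12-\frac1{400}$. For $d=3$, we get $\bar J<0.0917$ and $\beta<0.3185$, so the left side is below $0.48$.

**Inequality (8) for $d\ge4$.** The function $F(s)=\big(1-(1+s)^2/(4n)\big)^{-2}$ is convex on $[0,a]$. Bounding it by its chord gives
$$(d+1)\bar J\le\frac n{2(d+1)}\Big(\frac23F(0)+\frac13F(a)\Big).$$
For $n\ge3$, we have $F(0)\le1+\frac1{2n-1}\le1+\frac3{5n}$. Moreover $\tau^2/n\le\frac2{2n+3}$, so $F(a)\le\big(\frac{2n+3}{2n+1}\big)^2\le1+\frac2n$. Hence $(d+1)\bar J\le\frac{d+1/15}{2(d+1)}$, and
$$(d+1)(1+\gamma)\bar J\le\frac12-\frac1{4(d+1)}+\frac1{30d}\le\frac12-\frac1{6d}.$$
By (11), $(d+1)\beta^2/8\le d^3/\big(8(d^2-1)^2\big)\le1/(7d)$. The left side of (8) is therefore at most $\frac12-\frac1{42d}$. ∎

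*Proof of Theorem 8 for $d=1$.* The lower bound is trivial. On each half-line, $\alpha_P^2=M_2/M_1^2$. This is at least $1/(2\sup p)$ by rearrangement, and at most $1/p(0)$ by (F4).

Let $\epsilon$ be the smaller of the masses of the two half-lines. By reflection, we may assume that $p$ has a mode $x^*\ge0$. The distribution function $F$ is log-concave, so $p(0)/F(0)\ge p(x^*)/F(x^*)\ge\sup p$. Thus $p(0)\ge\epsilon\sup p$.

Let $s$ be the value of $\log\alpha_P$ on the lighter half-line minus its value on the other. The bounds above give $e^{2|s|}\le2/\epsilon$. By (1),
$$\Delta(P)=2\big[\log(1-\epsilon+\epsilon e^s)-\epsilon s\big]\le2\epsilon\,\Phi(s)\le2\epsilon\,\Phi(|s|)\le\frac{2\epsilon}9e^{2|s|}\le\frac49 .$$
The penultimate step uses $x-1-\log x\le x^2/9$ for $x\ge1$, which it suffices to check at $x=1$ and at the critical points $3/2$ and $3$. Since $\frac49<\frac12-\frac1{200}$, the proof is complete. ∎
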